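# Boosting from Different Subsets of Features: a Cube-Root Law for the Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rounds of interaction are needed to boost classifiers when each learner sees only the labels and its own subset of the features. We assume that some vote of base hypotheses has margin $\gamma$. Messages have a bounded length and local computation is free. Consider decision stumps on $n$ features per subset and messages of $n^\lambda$ bits, where $0<\lambda<1$ is fixed and $n$ exceeds a polynomial in $1/\gamma$, $1/\varepsilon$ and the number of subsets. We prove that reaching error $\varepsilon\le1/4$ takes $\Theta(\min\{(\ln(1/\varepsilon)/\gamma^2)^{1/3},1/\gamma\})$ rounds. The first term is the cube root of the classical bound for boosting. For base classes of VC-dimension $d$, a large enough sample size $m$ and messages of $B$ bits with $m^C\le B\le e^{d/C}$, where $C$ is a constant, error $1/4$ takes $\min\{(d/(\gamma^2\ln B))^{1/3},1/\gamma\}$ rounds in the worst case, up to powers of $\ln m$. The upper bounds come from a new algorithm that uses the base classes directly, rather than through black-box weak learners, and returns an ordinary weighted vote. The lower bounds hold for all randomized protocols and all final classifiers that can be evaluated within the same communication budget.

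**Keywords:** Machine learning, boosting, subsets of features, rounds of interaction, lower bounds.

## 1. Introduction

Many learning problems describe each example by features of several kinds, such as a name, a picture and a few measurements. Each kind has its own learning algorithms, and often its own owner. An ensemble method must then build one classifier out of learners none of which sees a whole example.

The known methods differ in how much the learners interact. In stacking [29], they are trained separately and combined afterwards. In cascade generalization [14], information flows once from each learner to the next. Janodet, Sebban and Suchier [15] argued that a closer collaboration is needed. In each round of their algorithm 2-BOOST, two learners produce one hypothesis each, and both hypotheses enter a common weight update. If the better one always has edge at least $\gamma$, the empirical error after $R$ rounds is at most $\exp(-\gamma^2R/2)$. In their experiments, 2-BOOST outperformed two ways of merging independently boosted classifiers.

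This leaves the underlying question open. Is repeated interaction necessary, whatever the learners say to each other and however their hypotheses are combined? If so, how many rounds are needed? One round suffices if the learners may ship all their data, so the question concerns messages that are shorter than the data.

We answer it when some vote of base hypotheses has margin $\gamma$ and local computation is free. For decision stumps on $n$ features per subset, with messages of $n^\lambda$ bits and $n$ polynomially large, the optimal number of rounds for error $\varepsilon$ is

$$\Theta\left(\min\left\{\left(\frac{\ln(1/\varepsilon)}{\gamma^2}\right)^{1/3},\ \frac1\gamma\right\}\right),\tag{1}$$

with constants that depend only on $\lambda\in(0,1)$ (Theorem 5.1). Where the first term applies, the best error after $R$ rounds is thus $\exp(-\Theta(\gamma^2R^3))$. For classes of VC-dimension $d$, enough examples, and messages of $B$ bits with $m^C\le B\le e^{d/C}$, the worst-case number of rounds for error $1/4$ is

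$$\min\left\{\left(\frac{d}{\gamma^2\ln B}\right)^{1/3},\ \frac1\gamma\right\},\tag{2}$$

up to powers of the logarithm of the sample size $m$ (Theorem 5.2). Within that many rounds, our algorithm even finds a vote with margin $\gamma/2$ on every learning example.

The cube root has a simple origin. Our algorithm, CUBE-BOOST, maintains the distribution of maximum entropy on which all the hypotheses seen so far have a small edge, as in [27, 28]. Over $T$ rounds, this distribution typically moves by at most about $\sqrt{\ln(1/\varepsilon)/T}$ per round. The learners work at a running average of these distributions, whose next value can be predicted $T$ times more accurately. Each learner draws a random list of good hypotheses at the predicted point, and this list remains representative within a distance of order $\gamma$. So it suffices that $T^{3/2}$ be of order $\sqrt{\ln(1/\varepsilon)}/\gamma$.

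Earlier lower bounds restrict the algorithm. Those for boosting [13] and parallel boosting [16, 23] concern a black-box weak learner, which may return any hypothesis of edge $\gamma$. They give $\Omega(1/\gamma^2)$ rounds unless the number of calls is exponential. CUBE-BOOST escapes them because it prescribes how the hypotheses are drawn. For convex optimization with partitioned features, Chen, Luo and Zhang [9], following [1], prove round lower bounds for a specified family of algorithms. Recent work on collaborative prediction [2, 11, 19] analyzes learners that exchange predictions.

The closest rates come from optimization. The exponent $2/3$ is that of ball acceleration [6], which has been combined with soft maxima [7, 8] and applied to parallel classification [18]. Gaussian smoothing gives a parallel depth that grows as the cube root of the ambient dimension [4]. The term $1/\gamma$ is the usual accelerated rate [24, 26]. For matrix games, $\tilde O(\gamma^{-2/3})$ matrix-vector products suffice [17], and deterministic algorithms need that many up to logarithms [21]. Neither statement transfers directly to our setting. One product lists the edges of all the hypotheses and does not fit in a message, whereas a message may be any function of the data.

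We borrow several ideas from this literature. Our averaging resembles accelerated level methods [22], and our use of random samples follows Clarkson [10]. Our hard distributions hide a telescoping chain, like that of Kornowski and Shamir [21], inside an instance of pointer chasing [25]. A further ingredient is a maximal inequality for the path of maximum-entropy distributions, which lets the Gaussian smoothing adapt to the weights of the examples.

Section 2 presents the model and the algorithm. Sections 3 and 4 bound its empirical and generalization errors. Section 5 proves the matching lower bounds, and Section 6 concludes. An Appendix proves the pointer-chasing lemma that we need.

## 2. The Algorithm CUBE-BOOST

Let $\mathrm{LS}=\{(x_1,y_1),\dots,(x_m,y_m)\}$ be a sample with $x_i\in\mathcal X_1\times\dots\times\mathcal X_k$, $k\ge2$, and $y_i\in\{-1,+1\}$. Learner $j$ sees the labels and the $j$-th component of every instance, which we call its *view*. It has a publicly known class $\mathcal H_j$ of hypotheses $\mathcal X_j\to\{-1,+1\}$. A *vote* is a convex combination $f$ of hypotheses from $\bigcup_j\mathcal H_j$, and its *margin* on $(x,y)$ is $yf(x)$.

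**Definition 2.1.** In one *round*, all the learners simultaneously broadcast a message of $B\ge1$ bits. A message may be any function of what its sender has seen and of random coins. A *protocol with $R\ge1$ rounds* uses at most $R$ rounds for training. To classify a new instance, each learner receives its view of that instance, at most $R$ further rounds take place, and the prediction is read from the messages.

CUBE-BOOST needs only one round to classify. Allowing $R$ of them makes the lower bounds stronger.

We identify a hypothesis $h$ with the vector $(y_ih(x_i))_{i\le m}$. Let $U_j\subseteq\{-1,+1\}^m$ be the set of vectors given by $\mathcal H_j$, and let

$$\sigma_j(p)=\max_{u\in U_j}\langle p,u\rangle .$$

When $p$ is a distribution over LS, this is the best edge available to learner $j$.

**Definition 2.2.** The learners are *collectively $\gamma$-weak* on LS if $\max_j\sigma_j(p)\ge\gamma$ for every distribution $p$ over LS.

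This holds whenever some vote has margin at least $\gamma$ on all of LS. No single view has to be sufficient.

The parameters of the algorithm are:

- a target margin $0\le\theta<\gamma\le 1$, with $\nu=\gamma-\theta$;
- a target error $1/m\le\varepsilon\le1/4$, with $\Lambda=\ln(1/\varepsilon)>1$;
- a failure probability $0<\delta\le1/2$;
- a bound $D\ge1$ on $\max_j\ln|U_j|$;
- a number $b\in[1,D]$, which controls the length of the messages.

Let $P$ be the set of distributions with $p_i\le1/(\varepsilon m)$ for all $i$, and let $\psi(p)=\sum_ip_i\ln(mp_i)$. Then $0\le\psi\le\Lambda$ on $P$. For a set $S$ of vectors, put

$$V(S)=\{p\in P:\ \langle p,u\rangle\le\theta\text{ for all }u\in S\}.$$

Square roots and maxima of vectors are taken coordinatewise.

**Algorithm 1** Pseudo-code of CUBE-BOOST.

```
Require: the parameters above, and a rule and a length T for each phase
Ensure:  a vote f

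S ← ∅;  z ← uniform distribution;  p ← z
for Δ = 1, 1/2, 1/4, ..., as long as Δ ≥ ν do            (one phase)
    η ← Δ/8;  α ← 8/T;  z_0 ← z;  w_0 ← z;  p_0 ← p
    for t = 1 to T do                                    (one round)
        q_t ← (1−α) p_{t−1} + α z_{t−1}
        each learner j broadcasts vectors of U_j chosen by the rule
        add these vectors to S
        if V(S) = ∅ then
            return f ∈ conv(S) that maximizes min over p' ∈ P of ⟨p', f⟩
        end if
        z_t ← the minimizer of ψ over V(S)
        w_t ← max(w_{t−1}, z_t)
        if ‖√z_t − √z_{t−1}‖₂² ≤ 2Λ/T then               (a short round)
            p_t ← (1−α) p_{t−1} + α z_t
        else
            p_t ← p_{t−1}
        end if
    end for
    z ← z_T;  p ← p_T
end for
report failure
```

Every learner can compute $q_t,z_t,w_t,p_t$ from the messages, so only vectors of $U_j$ are sent. To describe how they are chosen in a given phase, put

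$$\mu=\frac{\eta}{2D},\qquad Y=\frac{D}{b\eta},\qquad W=\Lambda(2+\log_2T)^2,\qquad\beta=\eta^2e^{-2b}.$$

Let $K=\lceil C_0\beta^{-1}(m\ln(1/\beta)+\ln(kR/\delta))\rceil$, where $R$ is the total length of the phases and $C_0$ is a large absolute constant. Learner $j$ follows one of three rules.

**Rule A.** Draw $K$ independent vectors $u\in U_j$, with probabilities proportional to $\exp(\langle q_t,u\rangle/\mu)$.

**Rule B.** Do the same with $q_t+\xi$ in place of $q_t$. Here $\xi$ is a centered Gaussian vector, fresh for each draw, with covariance $\Sigma_t=(\eta\mu/W)\,\mathrm{diag}(w_{t-1})$.

**Rule C.** Find $u^*\in\mathrm{conv}(U_j)$ that maximizes $\langle q_t,u\rangle+r_t(u)$, where
$$r_t(u)=\frac\eta W\sum_iw_{t-1,i}(1-u_i^2).$$
Broadcast at most $m+1$ vectors of $U_j$ whose convex hull contains $u^*$. They exist by Carathéodory's theorem.

We use two schedules.

**Schedule I.** Every phase uses Rule A, with $T=\lceil\min\{32(\Lambda Y^2)^{1/3},\,128Y\}\rceil$.

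**Schedule II.** The length $T$ is the least positive integer such that $T\ge16W\min\{(Y/\eta)^{1/3},1/\eta\}$. The phase uses Rule B if $Y\le\eta^{-2}$, which is when the first term attains the minimum, and Rule C otherwise.

In both schedules $T\ge8$, so $\alpha\le1$. To classify a new instance, each learner broadcasts the predictions of the hypotheses that it contributed to $S$.

## 3. Results on the Empirical Error of CUBE-BOOST

We will show that each completed phase halves an upper bound on $\max_j\sigma_j(p)-\theta$. Since this quantity is at least $\nu$, the algorithm has to stop. Throughout the section, the index $t$ refers to the rounds of one phase in which the algorithm has not stopped.

### 3.1. The Path of the Distributions

**Lemma 3.1.** For all indices $t_0<t_1<\dots<t_s$,

$$\sum_{l=1}^s\|\sqrt{z_{t_l}}-\sqrt{z_{t_{l-1}}}\|_2^2\le\Lambda .\tag{3}$$

In consequence, at least $T/2$ rounds of a completed phase are short. Moreover, $\|w_t\|_1\le W$ for all $t$.

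**Proof:**
The sets $V(S)$ are closed, convex and decreasing. For $t<t'$, the Pythagorean inequality for relative entropy [12] therefore gives $\mathrm{KL}(z_{t'}\|z_t)\le\psi(z_{t'})-\psi(z_t)$. Since $\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(p\|q)$, Inequality (3) follows by telescoping. A round that is not short contributes more than $2\Lambda/T$ to the sum over consecutive indices, so there are fewer than $T/2$ such rounds.

For the last claim, we use the dyadic argument of Rademacher and Menshov. For each integer $0\le l\le\log_2T$, define a nonnegative vector $e^{(l)}$ by

$$(e^{(l)}_i)^2=\sum_{s\ge1:\ s2^l\le t}\left(\sqrt{z_{s2^l,i}}-\sqrt{z_{(s-1)2^l,i}}\right)^2 .$$

By (3), $\|e^{(l)}\|_2\le\sqrt\Lambda$. Every interval $[0,t']$ with $t'\le t$ splits into dyadic intervals of distinct lengths, so $\sqrt{w_t}\le\sqrt{z_0}+\sum_le^{(l)}$ coordinatewise. Hence $\|w_t\|_1^{1/2}\le1+(1+\log_2T)\sqrt\Lambda\le\sqrt W$. □

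In a short round, $p_t-q_t=\alpha(z_t-z_{t-1})$. By the Cauchy–Schwarz inequality, $\|z_t-z_{t-1}\|_1\le2\|\sqrt{z_t}-\sqrt{z_{t-1}}\|_2$. This $\ell_1$-distance is also at most $2$, so

$$\|p_t-q_t\|_1\le\frac{16}T\min\left\{1,\sqrt{2\Lambda/T}\right\}.\tag{4}$$

We also need a finer description. Write $p_t-q_t=a+a'$, where, coordinatewise,

$$a=2\alpha\sqrt{z_{t-1}}\,(\sqrt{z_t}-\sqrt{z_{t-1}}),\qquad a'=\alpha(\sqrt{z_t}-\sqrt{z_{t-1}})^2 .$$

Since $w_{t-1}\ge z_{t-1}$, we get, with the convention $0/0=0$,

$$\sum_i\frac{a_i^2}{w_{t-1,i}}\le\frac{8\alpha^2\Lambda}T=\frac{512\Lambda}{T^3},\qquad\|a'\|_1\le\frac{2\alpha\Lambda}T=\frac{16\Lambda}{T^2}.\tag{5}$$

### 3.2. The Progress Made in One Round

Fix a learner $j$. We associate with round $t$ a convex approximation $F_t$ of $\sigma_j$ on $\mathbb R^m$. For Rules A and B, let

$$G(p)=\mu\ln\sum_{u\in U_j}e^{\langle p,u\rangle/\mu},\qquad F_t(p)=\mathbb E\,G(p+\xi),\qquad\xi\sim\mathcal N(0,\Sigma_t),$$

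with $\Sigma_t=0$ for Rule A. For Rule C, let

$$F_t(p)=\max_{u\in\mathrm{conv}(U_j)}\big(\langle p,u\rangle+r_t(u)\big).$$

The function changes from round to round, but the cost of a change is only linear in the mass added to $w_t$.

**Lemma 3.2.** For each rule, $\sigma_j\le F_t\le\sigma_j+\eta$ and $F_{t+1}\le F_t+\eta\|w_t-w_{t-1}\|_1/W$.

**Proof:**
For Rule C, both claims follow from $0\le1-u_i^2\le1$ and Lemma 3.1.

For the other rules, note that $\sigma_j\le G\le\sigma_j+\mu D=\sigma_j+\eta/2$. Let $\xi'$ be a centered Gaussian vector whose covariance is diagonal with trace $v$. Then $\langle\xi',u\rangle$ has variance $v$ for every $u\in U_j$. The convexity of $G$ and the concavity of the logarithm give

$$G(p)\le\mathbb E\,G(p+\xi')\le G(p)+\frac v{2\mu}.$$

The trace of $\Sigma_t$ is at most $\eta\mu$ by Lemma 3.1, which proves the first claim. The noise of round $t+1$ is distributed as that of round $t$ plus an independent Gaussian vector with covariance $\Sigma_{t+1}-\Sigma_t$. The same inequality then proves the second claim. □

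For Rules A and B, let $Q_p$ be the law of one draw of round $t$ when $q_t$ is replaced by $p$. Differentiating under the expectation shows that $\nabla F_t(p)$ is the mean of $Q_p$.

**Lemma 3.3.** In a short round that uses Rule A or B, every set $E\subseteq U_j$ satisfies $Q_{p_t}(E)\le e^b\,Q_{q_t}(E)^{1/2}$.

**Proof:**
Adding to $p$ a vector of $\ell_1$-norm at most $\mu b/4=1/(8Y)$ multiplies every weight $e^{\langle p+\xi,u\rangle/\mu}$ by a factor in $[e^{-b/4},e^{b/4}]$. So it multiplies $Q_p(E)$ by at most $e^{b/2}$.

For Rule A, either $T\ge128Y$ or $T^3\ge2^{15}\Lambda Y^2$. In both cases, (4) gives $\|p_t-q_t\|_1\le1/(8Y)$, and the claim follows.

For Rule B, we have $T\ge16W(Y/\eta)^{1/3}$, $Y\le\eta^{-2}$ and $W\ge\Lambda>1$. Hence $T^2\ge128\Lambda Y$ and $T^3\ge2^{10}\Lambda WY/\eta$. By (5),

$$\|a'\|_1\le\frac1{8Y},\qquad\sum_i\frac{a_i^2}{(\Sigma_t)_{ii}}\le\frac{512\Lambda W}{T^3\eta\mu}\le\frac1{2Y\mu}=b .$$

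The first bound gives $Q_{p_t}(E)\le e^{b/2}Q_{q_t+a}(E)$. By the second, the law of $\xi+a$ has a density with second moment at most $e^b$ with respect to the law of $\xi$. The conditional probability of $E$ given the noise lies in $[0,1]$. The Cauchy–Schwarz inequality thus yields $Q_{q_t+a}(E)\le e^{b/2}Q_{q_t}(E)^{1/2}$. □

We now use the $\epsilon$-net theorem [3]. For a family of sets of VC-dimension $v$, a sample of size $O(\beta^{-1}(v\ln(1/\beta)+\ln(1/\delta')))$ meets every set of probability greater than $\beta$, except with probability $\delta'$. We apply it to the half-spaces of $\mathbb R^m$, conditionally on the previous rounds, with $\delta'=\delta/(kR)$. The following event then has probability at least $1-\delta$:

> $\mathcal E$: in every round that uses Rule A or B, the draws of every learner meet every half-space whose probability under that learner's law $Q_{q_t}$ exceeds $\beta$.

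**Lemma 3.4.** On the event $\mathcal E$, every short round satisfies

$$F_t(p_t)\le(1-\alpha)F_t(p_{t-1})+\alpha(\theta+2\eta).\tag{6}$$

**Proof:**
Consider first Rules A and B. Since $z_t\in V(S)$, no drawn vector lies in $E=\{u:\langle z_t,u\rangle>\theta\}$. The event $\mathcal E$ covers all half-spaces at once, so $Q_{q_t}(E)\le\beta$, even though $z_t$ depends on the draws. Lemma 3.3 gives $Q_{p_t}(E)\le\eta$. Therefore $g=\nabla F_t(p_t)$ satisfies $\langle g,z_t\rangle\le\theta+\eta$. By convexity,

$$F_t(p_t)\le F_t(p_{t-1})+\langle g,p_t-p_{t-1}\rangle,\qquad F_t(p_t)\le F_t(0)+\langle g,p_t\rangle .$$

Averaging with weights $1-\alpha$ and $\alpha$, we obtain

$$F_t(p_t)\le(1-\alpha)F_t(p_{t-1})+\alpha\big(F_t(0)+\langle g,z_t\rangle\big).$$

As $F_t(0)\le\eta$ by Lemma 3.2, this proves (6).

Consider now Rule C. The vector $u^*$ maximizes a concave quadratic function over $\mathrm{conv}(U_j)$. So every $u$ in this set satisfies

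$$\langle q_t,u\rangle+r_t(u)\le\langle q_t,u^*\rangle+r_t(u^*)-\frac\eta W\sum_iw_{t-1,i}(u_i-u_i^*)^2 .$$

Add $\langle a+a',u\rangle$ to both sides, complete the squares and use $|u_i-u_i^*|\le2$. This gives

$$F_t(p_t)\le\langle p_t,u^*\rangle+r_t(u^*)+\frac W{4\eta}\sum_i\frac{a_i^2}{w_{t-1,i}}+2\|a'\|_1 .$$

By (5) and $T\ge16W/\eta$, the last two terms add up to at most

$$\alpha\left(\frac{16\Lambda W}{\eta T^2}+\frac{4\Lambda}T\right)\le\alpha\eta .$$

Since $u^*\in\mathrm{conv}(S)$, we have $\langle z_t,u^*\rangle\le\theta$. Also $r_t(u^*)\le\eta$. Expanding $p_t=(1-\alpha)p_{t-1}+\alpha z_t$ thus bounds the first two terms by $(1-\alpha)F_t(p_{t-1})+\alpha(\theta+\eta)$. □

### 3.3. Convergence of the Empirical Margin-Error

**Lemma 3.5.** On the event $\mathcal E$, if a completed phase starts with $\max_j\sigma_j(p_0)\le\theta+\Delta$, then it ends with $\max_j\sigma_j(p_T)\le\theta+\Delta/2$.

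**Proof:**
Fix $j$ and follow the positive part of $F_t(p)-\theta-2\eta$, where $p$ is the current average. It starts at most $\Delta$ by Lemma 3.2. A short round multiplies it by at most $1-\alpha$, by Lemma 3.4, and any other round leaves $p$ unchanged. The replacements of $F_t$ by $F_{t+1}$ add at most $\eta\|w_T\|_1/W\le\eta$ in total. There are at least $T/2$ short rounds, so

$$\sigma_j(p_T)\le F_T(p_T)\le\theta+3\eta+(1-8/T)^{T/2}\Delta\le\theta+\left(\tfrac38+e^{-4}\right)\Delta\le\theta+\frac\Delta2 .\qquad\square$$

Assume that $\mathcal E$ holds and that the learners are collectively $\gamma$-weak. The first phase meets the hypothesis of Lemma 3.5, because edges are at most $1$. If all the phases were completed, the final distribution would satisfy $\max_j\sigma_j(p)<\theta+\nu=\gamma$, which is impossible. So $V(S)$ becomes empty.

By compactness and the minimax theorem, the returned vote then satisfies $\langle p,f\rangle>\theta$ for all $p\in P$. The uniform distribution on any set of at least $\varepsilon m$ examples belongs to $P$. Hence fewer than $\varepsilon m$ examples have margin at most $\theta$.

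It remains to count the rounds. For $A\ge16$, the least $T$ with $T\ge A(2+\log_2T)^2$ is $O(A\ln^2A)$. In Schedule II, this applies with $A=16\Lambda\min\{(Y/\eta)^{1/3},1/\eta\}\le128\Lambda/\nu$. In either schedule, halving $\Delta$ multiplies the minimum that defines $T$ by at least $2^{2/3}$. The resulting sums are therefore dominated by their last terms, for which $\eta\ge\nu/8$. We have proved the following result.

**Theorem 3.1.** Suppose that the learners are collectively $\gamma$-weak on LS. With probability at least $1-\delta$, CUBE-BOOST returns a vote that has margin at most $\theta$ on fewer than $\varepsilon m$ examples. The number of rounds is

$$O\left(\min\left\{\left(\frac{\Lambda D^2}{b^2\nu^2}\right)^{1/3},\ \frac D{b\nu}\right\}\right)\quad\text{with Schedule I,}$$

$$O\left(\Lambda\ln^2\left(\frac{2\Lambda}\nu\right)\min\left\{\left(\frac D{b\nu^2}\right)^{1/3},\ \frac1\nu\right\}\right)\quad\text{with Schedule II.}$$

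Every message, in training or in classification, has at most $e^{2b}\,\mathrm{poly}(m,D,1/\nu,\ln(k/\delta))$ bits.

The last claim holds because a learner adds at most $\max(K,m+1)$ vectors of $m$ bits per round, and because $b\le D$ and $\Lambda\le\ln m$. With $\varepsilon=1/m$, the vote has margin greater than $\gamma-\nu$ on the whole sample.

## 4. Results on the Generalization Error

We now suppose that LS is drawn independently from an unknown distribution $\mathcal D$.

**Definition 4.1.** A distribution $\mathcal D$ *has margin $\gamma$* if some vote $f$ satisfies $yf(x)\ge\gamma$ almost surely. A protocol *learns with error $\varepsilon$* if, for every such $\mathcal D$, it produces with probability at least $2/3$ a classifier of error at most $\varepsilon$. The error is averaged over the new example and over any coins used to classify it.

If $\mathcal D$ has margin $\gamma$, the learners are almost surely collectively $\gamma$-weak on LS. If every $\mathcal H_j$ has VC-dimension at most $d$, their union has VC-dimension $O(d+\ln k)$ by Sauer's lemma. The margin bound of [20] then states that, with probability at least $5/6$, every vote $f$ satisfies

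$$\mathbb P_{\mathcal D}[yf(x)\le0]\le\frac{|\{i:y_if(x_i)\le\gamma/2\}|}m+O\left(\frac1\gamma\sqrt{\frac{d+\ln k}m}\right).\tag{7}$$

A *decision stump* on $\mathbb R^n$ compares one coordinate with a threshold. Stumps have VC-dimension $O(\ln n)$.

**Theorem 4.1.** For every $0<\lambda<1$ there is a constant $C_\lambda$ with the following property. Let $0<\gamma\le1$, $0<\varepsilon\le1/4$ and $n\ge(k/(\gamma\varepsilon))^{C_\lambda}$. For decision stumps on $n$ features per view, CUBE-BOOST learns with error $\varepsilon$, using messages of at most $n^\lambda$ bits and

$$O_\lambda\left(\min\{(\ln(1/\varepsilon)/\gamma^2)^{1/3},\,1/\gamma\}\right)\text{ rounds.}$$

**Proof:**
Use Schedule I with $\theta=\gamma/2$, $\delta=1/6$ and target error $\varepsilon/2$. By (7), a sample of size $m=O(\ln(kn)/(\gamma\varepsilon)^2)$ suffices. For large $C_\lambda$, we have $|U_j|\le2n(m+1)\le n^3$. So we may take $D=3\ln n$ and $b=(\lambda/4)\ln n\ge1$. Then $D/b=12/\lambda$, which gives the number of rounds. The messages have at most $n^{\lambda/2}\,\mathrm{poly}(\ln n,k/(\gamma\varepsilon))\le n^\lambda$ bits. □

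Taking $b=1$ instead makes the messages polylogarithmic in $n$, and multiplies the number of rounds by $O(\ln n)$ at most.

**Theorem 4.2.** There is an absolute constant $C$ with the following property. Suppose that the classes $\mathcal H_j$ have VC-dimension at most $d$, and that

$$m\ge C(d+\ln k)/\gamma^2,\qquad m^C\le B\le e^{d/C}.\tag{8}$$

Then CUBE-BOOST learns with error $1/4$ from $m$ examples, with messages of $B$ bits, and the vote that it returns has margin greater than $\gamma/2$ on all of LS. The number of rounds is at most $O(\ln^4m)$ times Expression (2).

**Proof:**
Use Schedule II with $\theta=\gamma/2$, $\delta=1/6$ and target error $1/m$. By Sauer's lemma we may take $D=d\ln(em)$, and we take $b=(\ln B)/4$. The messages have at most $\sqrt B\,\mathrm{poly}(m)\le B$ bits. The other claims follow from Theorem 3.1, Inequality (7) and $1/\gamma\le\sqrt m$. □

## 5. Comparison with Arbitrary Combination Methods

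We now prove lower bounds for every protocol in the sense of Definition 2.1. Two views suffice. Any further views can be made constant, and both learners can then simulate their owners with shared coins.

### 5.1. A Family of Hard Distributions

Fix $0<\varepsilon\le1/4$, $\Lambda=\ln(1/\varepsilon)$ and integers $L\ge2$ and $n\ge2L$. Put

$$N=2\lfloor n/(2L)\rfloor\ge\frac n{2L},\qquad M=\max\left\{2,\lceil20\sqrt{L/\Lambda}\,\rceil\right\}\le21\max\left\{1,\sqrt{L/\Lambda}\right\}.$$

Let $\pi=(\pi_1,\dots,\pi_L)$ be permutations of $\{1,\dots,N\}$. They define a path by $a_0=1$ and $a_l=\pi_l(a_{l-1})$. We call $\pi$ *closed* if $a_L\le N/2$, and *open* otherwise.

Let $\varphi(t)=\sin\big(\tfrac{M+t}{2M}\cdot180^\circ\big)$. A *noise variable* takes the value $2t$, for integers $|t|<M$, with probability proportional to $\varphi(t)^2$. It is symmetric and bounded by $2M$.

To draw an example from the distribution $\mathcal D_\pi$, choose $y$ uniformly and define hidden variables $v_{l,a}$, for $0\le l\le L$ and $1\le a\le N$, as follows:

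- $v_{0,1}=y$, and $v_{0,a}=0$ for $a\ne1$;
- $v_{L,a}=0$ for $a\le N/2$;
- all the others are noise variables, independent of each other and of $y$.

The features are the integers

$$X_{l,a}=v_{l-1,a}-v_{l,\pi_l(a)},\qquad1\le l\le L,\quad1\le a\le N .$$

The first view contains those with $l$ odd, and the second those with $l$ even. Each view is padded with zeros to $n$ features. Along the path, the features telescope:

$$\sum_{l'=1}^lX_{l',a_{l'-1}}=y-v_{l,a_l}.\tag{9}$$

**Lemma 5.1.** If $\pi$ is closed, then $\mathcal D_\pi$ has margin $1/(4ML)$ for decision stumps. If $\pi$ is open, then every classifier has error at least $3\varepsilon/2$ on $\mathcal D_\pi$.

**Proof:**
For integers $J\ge1$ and $|X|\le J$,

$$\frac XJ=\frac1{2J}\sum_{i=-J+1}^{J}\mathrm{sign}\left(X-i+\tfrac12\right).\tag{10}$$

Every feature is bounded by $4M$, so $X_{l,a}/(4M)$ is a vote of stumps. If $\pi$ is closed, the average of these votes over the $L$ features of the path is $y/(4ML)$, by (9).

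Suppose that $\pi$ is open. Since the $\pi_l$ are bijections, the features off the path are independent of the label and of the features on the path. By (9), the latter are equivalent to the $L$ observations $y-v_{l,a_l}$, which are independent given $y$.

Let $\omega$ be the angle $90^\circ/M$, so that $\sin^2\omega\le\min\{1/2,\,5/(2M^2)\}$. We have $\varphi(\pm M)=0$ and $\varphi(t-1)+\varphi(t+1)=2\varphi(t)\cos\omega$. So the two conditional laws of one observation have Hellinger affinity

$$\frac{\sum_{t=-M}^{M-1}\varphi(t)\varphi(t+1)}{\sum_{|t|<M}\varphi(t)^2}=\cos\omega .$$

The squared affinity of the $L$ observations is $(1-\sin^2\omega)^L\ge e^{-2L\sin^2\omega}\ge e^{-\chi}$, where $\chi=5L/M^2\le\Lambda/80$. Their total variation distance is thus at most $\sqrt{1-e^{-\chi}}$, and the Bayes error is at least

$$\frac{1-\sqrt{1-e^{-\chi}}}2\ge\max\left\{\frac{1-\sqrt\chi}2,\ \frac{e^{-\chi}}4\right\}.$$

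If $\varepsilon\ge1/64$, then $\chi\le1/16$ and the first term is at least $3/8\ge3\varepsilon/2$. Otherwise, the second term is at least $\sqrt\varepsilon/4\ge2\varepsilon$. □

So a protocol that learns can be used to tell whether the path is closed. The next lemma, proved in the Appendix, shows that this requires following the path one step at a time.

**Lemma 5.2.** Let $\pi_1,\dots,\pi_L$ be independent uniform permutations. One player knows those of odd index and another knows those of even index. They share random coins and communicate for at most $L-1$ rounds, with messages of $B'$ bits. Any guess of whether $\pi$ is closed, made from the messages and the coins, is correct with probability at most

$$\frac12+\sqrt{\frac{L^3(2B'+\ln N)}N}.$$

**Lemma 5.3.** There is an absolute constant $0<c_0<1$ with the following property. Suppose that $L^4(B+\ln n)\le c_0\varepsilon n$. Consider a protocol with $R$ rounds, messages of $B$ bits and any sample size. If it reaches error at most $9\varepsilon/8$ on $\mathcal D_\pi$ with probability at least $0.65$, for every closed $\pi$, then $R\ge L/2$.

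**Proof:**
The law of the label and the hidden variables does not depend on $\pi$, so the two players of Lemma 5.2 can draw them with their shared coins. Each player can then compute one view from its own permutations. Thus they obtain independent examples from $\mathcal D_\pi$ without communication.

They simulate the training, always within its budget of rounds and bits. They then classify $s=\lceil10^4/\varepsilon\rceil$ new examples in parallel. They answer "closed" if the fraction of mistakes is at most $5\varepsilon/4$. This takes $2R$ rounds, with messages of $sB$ bits.

By Chebyshev's inequality, a classifier of error at most $9\varepsilon/8$ passes this test with probability at least $0.99$. A classifier of error at least $3\varepsilon/2$ fails it with probability at least $0.99$. A uniform $\pi$ is closed with probability $1/2$. By Lemma 5.1, the answer is therefore correct with probability at least $(0.65\cdot0.99+0.99)/2>0.8$.

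If $2R\le L-1$, Lemma 5.2 and $N\ge n/(2L)$ give $0.09\le2L^4(2sB+\ln n)/n$. This is false when $c_0$ is small enough. □

### 5.2. The Case of Decision Stumps

Suppose that $B+\ln n\le c_0\varepsilon\gamma^4n$, and choose

$$L=\left\lfloor\min\left\{\left(\frac\Lambda{(84\gamma)^2}\right)^{1/3},\ \frac1{84\gamma}\right\}\right\rfloor .$$

If $L\ge2$, the bound on $M$ gives

$$\frac1{4ML}\ge\frac1{84}\min\left\{\frac1L,\ \frac{\sqrt\Lambda}{L^{3/2}}\right\}\ge\gamma .$$

So $\mathcal D_\pi$ has margin $\gamma$ for every closed $\pi$. As $L\le1/\gamma$, we have $n\ge2L$ and Lemma 5.3 applies. Every protocol that learns with error $\varepsilon$ thus has $R\ge L/2$. If $L\le1$, the minimum that defines $L$ is less than $2$, and we use $R\ge1$. We deduce the first of our two main results.

**Theorem 5.1.** Consider decision stumps on $k\ge2$ views of $n$ features, with $0<\gamma\le1$ and $0<\varepsilon\le1/4$. If $B+\ln n\le c_0\varepsilon\gamma^4n$, then every protocol with messages of $B$ bits that learns with error $\varepsilon$, from any number of examples, has

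$$\Omega\left(\min\{(\ln(1/\varepsilon)/\gamma^2)^{1/3},\,1/\gamma\}\right)\text{ rounds.}$$

In particular, for fixed $0<\lambda<1$, $B=\lfloor n^\lambda\rfloor$ and $n\ge(k/(\gamma\varepsilon))^{C_\lambda}$ with $C_\lambda$ large enough, the optimal number of rounds is given by Expression (1). It is attained by CUBE-BOOST.

The second part uses Theorem 4.1 and the inequality $n^\lambda+\ln n\le c_0\varepsilon\gamma^4n$, which holds for large $C_\lambda$.

Stacking and cascade generalization over two views are protocols with at most two rounds. So when $\gamma$ is a small enough constant, they cannot guarantee error $1/4$ unless their messages have $\Omega(n)$ bits. This holds whichever local algorithms and combination rule they use, and gives a worst-case justification of the thesis of [15].

### 5.3. The Case of General Base Classes

Richer classes can cover several steps of the path with one hypothesis. The path can then be longer for the same margin.

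Assume (8) with $C$ large enough, and take $\varepsilon=1/4$. Put

$$n=\left\lceil\left(\frac{8B}{c_0\gamma^4}\right)^2\right\rceil,\qquad s_0=\left\lfloor\frac d{2\log_2(n+1)}\right\rfloor .$$

Then $B+\ln n\le2B\sqrt n\le c_0\gamma^4n/4$. Moreover $\ln n=O(\ln B)$, so $s_0\ge1$ and $s_0=\Omega(d/\ln B)$.

Each learner uses the hypotheses that compare a sum of at most $s_0$ of its features with a threshold, and predict $+1$ above it. They induce at most $(n+1)^{s_0}(v+1)$ labelings of $v$ points. Since $v+1\le2^{v/2}$ for $v\ge6$, their VC-dimension is at most $2s_0\log_2(n+1)\le d$.

Let $\zeta=\ln(600m/\gamma)$ and $\gamma'=315\gamma\sqrt\zeta$, and choose

$$L=\left\lfloor\min\{(s_0/\gamma'^2)^{1/3},\,1/\gamma'\}\right\rfloor\le1/\gamma .$$

**Lemma 5.4.** If $L\ge2$ and $\pi$ is closed, then $\mathcal D_\pi$ is within total variation distance $1/(100m)$ of a distribution that has margin $\gamma$ for these classes.

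**Proof:**
Let $s=\min(s_0,L)$. In each view, split the features of the path into as few groups of size at most $s$ as possible. The total number of groups is $g\le L/s+2\le3L/s$.

Distinct features of the path in one view involve distinct hidden variables. So the sum of a group is a signed sum of at most $2s$ independent symmetric variables, each bounded by $2M$. Let $J=\lceil4M\sqrt{s\zeta}\,\rceil$. By Hoeffding's inequality, the probability that some group sum exceeds $J$ in absolute value is at most

$$2g\exp\left(-\frac{J^2}{16sM^2}\right)\le6Le^{-\zeta}\le\frac1{100m}.$$

Condition $\mathcal D_\pi$ on the opposite event. By (10), every group sum divided by $J$ now coincides with a vote. By (9), the average of these $g$ votes is $y/(gJ)$. Finally, $J\le5M\sqrt{s\zeta}$ and $M\le21\sqrt L$, so

$$\frac1{gJ}\ge\frac{\sqrt s}{315\sqrt\zeta\,L^{3/2}}\ge\gamma .$$

The last step follows from the choice of $L$, both when $s=s_0$ and when $s=L$. □

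Consider a protocol that learns with error $1/4$ from $m$ examples, and suppose that $L\ge2$. For closed $\pi$, samples from the two distributions of Lemma 5.4 can be coupled so that they agree with probability at least $0.99$. So, on $\mathcal D_\pi$, the protocol reaches error at most $0.26<9/32$ with probability at least $2/3-0.01>0.65$. Lemma 5.3 gives $R\ge L/2$. The case $L\le1$ is again covered by $R\ge1$. Since $\zeta=O(\ln m)$, we obtain with Theorem 4.2 our second main result.

**Theorem 5.2.** Assume (8) with $C$ large enough, and let $R^*$ denote Expression (2). There are base classes of VC-dimension at most $d$ for which every protocol that learns with error $1/4$ from $m$ examples, with messages of $B$ bits, has $\Omega(R^*/\sqrt{\ln m})$ rounds. For all base classes of VC-dimension at most $d$, CUBE-BOOST does so in $O(R^*\ln^4m)$ rounds.

## 6. Conclusion

We have measured the interaction needed to boost from different subsets of features, under a margin assumption and a limit on the length of the messages. In the ranges of parameters stated above, the bounds match up to constant factors for decision stumps. They match up to logarithmic factors for the worst classes of a given VC-dimension. Repeated collaboration is unavoidable, but for stumps the cube root of the classical number of rounds is enough. Up to the same factors, nothing is gained in the worst case by replacing the weighted vote with a more elaborate combination.

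The saving has a price. Each learner sends many hypotheses per round and must sample from its class, or optimize over its convex hull. For stumps, sampling only requires their edges, but for other classes it may be computationally hard. Two questions remain open: the optimal number of rounds when a message holds a single hypothesis, and the exact dependence on $\varepsilon$ for classes of large VC-dimension.

## Appendix: Following a Path through Permutations

We prove Lemma 5.2 by the method of Nisan and Wigderson [25]. The values of a permutation are not independent, so we first need a substitute for the subadditivity of entropy.

Carlen, Lieb and Loss [5] proved that, for a uniform permutation $\tau$ of $\{1,\dots,N\}$ and nonnegative functions $f_1,\dots,f_N$,

$$\mathbb E\prod_af_a(\tau(a))\le\prod_a\left(\frac1N\sum_if_a(i)^2\right)^{1/2}.$$

Let $\rho$ be any law on permutations, and let $\rho_a$ be the law of the image of $a$. Take $f_a=\sqrt{N\rho_a}$, so that the right-hand side equals $1$. The variational formula for relative entropy, applied to $\sum_a\ln f_a(\tau(a))$, gives

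$$\sum_a\mathrm{KL}(\rho_a\|\mathrm{unif})\le2\,\mathrm{KL}(\rho\|\mathrm{unif}).\tag{11}$$

**Proof of Lemma 5.2:**
By fixing the coins, we may assume that the players are deterministic. We may also assume that they use exactly $L-1$ rounds. Let $Z_t$ consist of the messages of the first $t$ rounds and of $a_0,\dots,a_t$. Each of these items is determined by earlier items and the input of one player. So fixing $Z_t$ restricts the two inputs to a product set, and they remain independent given $Z_t$.

Let $d_t$ be the expected total variation distance between the law of $a_{t+1}$ given $Z_t$ and the uniform law. Then $d_0=0$.

Fix $t\le L-2$. Let $I$ be the message sent in round $t+1$ by the owner of $\pi_{t+2}$, and let $I'$ be the other message. Given $Z_t$, the pairs $(\pi_{t+2},I)$ and $(a_{t+1},I')$ depend on different inputs, so they are independent. Let $\rho$ be the law of $\pi_{t+2}$ given $(Z_t,I)$. It follows that the law of $a_{t+2}$ given $Z_{t+1}$ is $\rho_{a_{t+1}}$.

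Let $\phi(a)\in[0,1]$ be the total variation distance between $\rho_a$ and the uniform law. Given $Z_t$, the function $\phi$ is independent of $a_{t+1}$. Hence

$$d_{t+1}=\mathbb E\,\phi(a_{t+1})\le d_t+\mathbb E\,\frac1N\sum_a\phi(a)\le d_t+\sqrt{\frac{\mathbb E\,\mathrm{KL}(\rho\|\mathrm{unif})}N}.$$

The last step uses Pinsker's inequality, Jensen's inequality and (11). The expectation under the root is the mutual information between $\pi_{t+2}$ and $(Z_t,I)$. It is at most the entropy of $(Z_t,I)$, which is at most $L(2B'+\ln N)$. Summing over $t$ gives

$$d_{L-1}\le\sqrt{L^3(2B'+\ln N)/N}.$$

The guess is a function of $Z_{L-1}$, and exactly half of the values of $a_L$ make $\pi$ closed. So the guess is correct with probability at most $1/2+d_{L-1}$. □
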